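# The VEC-SBM in Any Dimension: Sharp Community Detection with High-Dimensional Edge Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The texts and images attached to the links of a network are usually encoded as long vectors. The Vectorial Edges Covariates Stochastic Block Model (VEC-SBM) describes such data. Its existing guarantee requires covariates of bounded dimension and a good initial partition, and it identifies the error exponent only up to a constant. We determine the exact minimax exponent for every dimension and for arbitrary centroids. It is a Chernoff–Hellinger divergence in which the centroids are shrunk by an explicit matrix, and we attain it without an initial partition or knowledge of the parameters. The method runs in polynomial time in the whole regime studied previously. It does so in any dimension when the graph alone has a diverging signal-to-noise ratio, or when the centroids exceed a spectral threshold. A low-degree bound indicates that this threshold cannot be lowered in general.

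## 1 Introduction

The Stochastic Block Model (SBM) records only whether two nodes interact. Braun and Sugiyama (2024) introduced the VEC-SBM, in which each observed edge also carries a Gaussian vector in $\mathbb R^d$ whose mean depends on the communities of its endpoints. Their main theorem concerns an iterative refinement algorithm. It assumes $d=O(1)$, bounded centroids, a symmetric SBM with $K$ communities, and a signal-to-noise ratio (SNR) $\Delta_{min}^2\asymp\log n$. Given an initial partition with error at most $\epsilon/K^2$, it yields the misclustering rate $e^{-(c+o(1))\Delta_{min}^2}$ for an unspecified $c>0$. They leave high-dimensional covariates as an open direction.

When $d$ is large, the centroids cannot be estimated accurately even if the communities are known. The error of an oracle that knows the parameters is then no longer the right benchmark. This paper identifies the quantity that replaces it.

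**Our contributions.** We keep the isotropic Gaussian noise and the fixed number of communities, and prove the following.

- The minimax misclustering rate is $e^{-(1+o(1))D}$ for an explicit $D$, whenever $D\to\infty$ (Theorems 1 and 2). There is no condition on $d$ or on the size of the centroids. The SBM need not be symmetric or assortative, and no initial partition is supplied.
- This exponent is reached in polynomial time under a condition that always holds in the setting of Braun and Sugiyama. When the degree and the SNR are both of order $\log n$, the condition holds for all $d=o(n\log n)$. It also holds for every $d$ if the SNR of the graph alone diverges, however slowly.
- In a two-community scenario, the spectral threshold in our condition matches a low-degree lower bound, including its constant (Proposition 1).

**Related Work.** Three lines of research are closest to ours.

- *Sharp rates for binary graphs.* Abbe and Sandon (2015) introduced the Chernoff–Hellinger divergence. Zhang and Zhou (2016) found the minimax exponent of the assortative SBM, and Gao et al. (2017) attained it by initialization and node-wise refinement, a scheme that we follow. For general connectivity matrices, see Zhou and Li (2020) and Liu, Wang and Yue (2026).
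- *Labeled and weighted graphs.* Sharp exponents are known for finitely many labels (Yun and Proutiere, 2016) and for homogeneous scalar weights (Xu, Jog and Loh, 2020). Dreveton, Fernandes and Figueiredo (2023) obtain the exact recovery threshold for general edge distributions, using the likelihood with the true distributions. For Gaussian covariates, their divergence corresponds to the oracle exponent $D^{\rm or}$ defined below. The answer in all these works is the oracle one, whereas our $D$ can be much smaller than $D^{\rm or}$.
- *High-dimensional mixtures.* For $m$ points with centers $\pm u$ and $s=\|u\|^2$, Ndaoud (2022) showed that the sharp SNR is $s^2/(s+d/m)$. See Abbe, Fan and Wang (2022) for node covariates, and arXiv:2612.33677 for instance-dependent rates with many components. Our shrinkage is a matrix version of Ndaoud's formula. We also borrow his idea of revealing the other labels while hiding the orientation of the centers. These results do not cover the VEC-SBM, where individual edges need not be classifiable and the number of covariates per node is random and informative.

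**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, $P_V$ for the orthogonal projector onto $V$, and $P_V^\perp=I-P_V$. We set $\|M\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Mx\|_1$. The constants $c,C>0$ may change from line to line and depend only on the constants in the assumptions. A constant $C_B$ may also depend on the tuning parameter $B$. Limits are taken as $n\to\infty$ with $B$ fixed.

## 2 Model and algorithm description

Section 2.1 states the model and the assumptions, and Section 2.2 presents the estimator.

### 2.1 The VEC-SBM

A map $z:[n]\to[K]$ defines communities $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. The parameters are a symmetric matrix $\Pi\in(0,1)^{K\times K}$ and centroids $\mu_{ab}=\mu_{ba}\in\mathbb R^d$. Independently over unordered pairs of distinct nodes,
$$A_{ij}\sim\mathrm{Bernoulli}(\Pi_{z_iz_j}),\qquad G_{ij}=\mu_{z_iz_j}+\epsilon_{ij}.$$
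We observe $A$, and we observe $G_{ij}$ when $A_{ij}=1$. Put $p=\max_{a,b}\Pi_{ab}$ and $\rho=np$. The quantities $d,\Pi,\mu$ may depend on $n$.

**Assumption A1 (Approximately balanced communities).** $K\ge2$ is fixed, and $n_a\ge n/(\alpha K)$ for all $a$ and a constant $\alpha$.

**Assumption A2 (Isotropic variance).** The $\epsilon_{ij}$ are $\mathcal N(0,I_d)$ and independent of $A$.

**Assumption A3 (Sparse graph).** $p\to0$, $\rho\to\infty$, and $\min_{a,b}\Pi_{ab}\ge p/\omega$ for a constant $\omega$.

All three hold in the setting of Braun and Sugiyama. The loss is the misclustering rate
$$r(\hat z,z)=\frac1n\min_\pi\#\{i:\hat z_i\ne\pi(z_i)\},$$
where $\pi$ ranges over the permutations of $[K]$.

The *type* of a pair $\{i,j\}$ is the unordered pair of labels $\tau=\{z_i,z_j\}$. There are $N=K(K+1)/2$ types. Let $m_\tau$ be the expected number of edges of type $\tau$, and let $m=\sum_\tau m_\tau$. Then $m_\tau\asymp m\asymp n\rho$. A *contrast* is a vector of the form $\mu_\tau-\mu_{\tau'}$.

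### 2.2 Algorithm description

The algorithm uses the empirical centroids only to choose a subspace. It projects the covariates onto that subspace and estimates the projected centroids on fresh edges.

For a labeling $y$ of a node set $\mathcal J$, sum the covariates of the edges inside $\mathcal J$ separately for each type defined by $y$. Let $V_y$ be the span of these $N$ sums.

**Clustering subroutine.** The input of $\mathtt{Cluster}(\mathcal R,\mathcal R',\mathcal L)$ consists of two disjoint node sets and a finite list of unit vectors. For $w\in\mathcal L$ and $\theta\in(-\infty,\infty]$, define
$$M^{w,\theta}=\big(A_{ij}\mathbf 1\{\langle w,G_{ij}\rangle\le\theta\}\big)_{i\in\mathcal R,\,j\in\mathcal R'}.$$
Let $\|M\|_{\rm G}$ be the maximum of $\sum_{i,j}M_{ij}\langle u_i,u'_j\rangle$ over unit vectors $u_i,u'_j$. Grothendieck's inequality states that $\|M\|_{\infty\to1}\le\|M\|_{\rm G}\le2\|M\|_{\infty\to1}$. The subroutine solves, to additive accuracy 1,
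$$\min_Y\ \max_{w,\theta}\|(I-Y)M^{w,\theta}\|_{\rm G}\quad\text{s.t.}\quad Y\succeq0,\ \ 0\le Y_{ij}\le \frac{B^2}n,\ \ Y\mathbf 1=\mathbf 1,\ \ \operatorname{tr}Y=K.\tag{2.1}$$
It applies a constant-factor $K$-means approximation (Kanungo et al., 2004) to the rows of $Y$, which gives groups $\tilde{\mathcal R}_1,\dots,\tilde{\mathcal R}_K$. It returns the labeling $y_i\in\arg\max_b\sum_{j\in\tilde{\mathcal R}_b}Y_{ij}$ of $\mathcal R$.

The constraints are those of Peng and Wei (2007), with an added entrywise bound. The use of Grothendieck's inequality for sparse networks is due to Guédon and Vershynin (2016).

**Algorithm 1: Projection and refinement (`PR-VEC`).**

*Input:* $K$, $A$, $G$ and an integer $B\ge4$.

1. Assign the nodes independently and uniformly to blocks $\mathcal I_1,\dots,\mathcal I_B$, indexed modulo $B$.
2. For $s=1,\dots,B$, let $\mathcal J=[n]\setminus(\mathcal I_s\cup\mathcal I_{s+1}\cup\mathcal I_{s+2})$ and do the following.
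   - *Initialization.* Build a list $\mathcal L$ from the edges inside $\mathcal J$, as described below. Set $y^0=\mathtt{Cluster}(\mathcal J,\mathcal I_{s+2},\mathcal L)$.
   - *Projection.* Take an orthonormal basis $\mathcal B$ of $V=V_{y^0}$. Let $x_{ij}$ be the coordinates of $P_VG_{ij}$ in this basis.
   - *Calibration.* Set $y=\mathtt{Cluster}(\mathcal J,\mathcal I_{s+1},\mathcal B)$ and $y'=\mathtt{Cluster}(\mathcal I_{s+1},\mathcal J,\mathcal B)$. On the rectangle $\{y'=a\}\times\{y=l\}$, let $\hat\Pi_{al}$ be the edge density and $\hat\nu_{al}$ the coordinatewise median of the observed $x_{ij}$.
   - *Refinement.* Give each $i\in\mathcal I_s$ a label $a$ such that the statistic $T_i(a,b)$ in (2.2) is negative for all $b\ne a$.
3. For $s=B-1,\dots,1$, permute the labels of round $s$ so that its $y'$ agrees best with the final labels of $\mathcal I_{s+1}$.

*Output:* the resulting labeling $\hat z$. Any undefined step is resolved arbitrarily.

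To define the statistic, let $\hat\delta_l=\|\hat\nu_{al}-\hat\nu_{bl}\|$, and let $[x]_u$ denote $x$ clipped to $[-u,u]$. Put
$$\psi_l(x)=\log\frac{\hat\Pi_{bl}}{\hat\Pi_{al}}+\Big[\tfrac12\|x-\hat\nu_{al}\|^2-\tfrac12\|x-\hat\nu_{bl}\|^2\Big]_{B(1\wedge\hat\delta_l)},$$
$$T_i(a,b)=\sum_{j\in\mathcal J}\Big(\hat\Pi_{ay_j}-\hat\Pi_{by_j}+A_{ij}\psi_{y_j}(x_{ij})\Big).\tag{2.2}$$
Then $T_i(b,a)=-T_i(a,b)$. Clipping a likelihood ratio for robustness goes back to Huber (1965).

**Initialization.** We consider two lists. The *spectral* list consists of the top $N\wedge d$ eigenvectors of $\sum G_{ij}G_{ij}^\top$, where the sum is over the edges inside $\mathcal J$. The *exhaustive* list is the union of orthonormal bases of all the spaces $V_y$, $y\in[K]^{\mathcal J}$.

**Computational complexity.** For each $w$ there are at most $n^2$ distinct matrices $M^{w,\theta}$. By duality, $\|M\|_{\rm G}$ is the least trace of a diagonal matrix that dominates $\frac12\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. Hence (2.1) is a semidefinite program of size polynomial in $n$ and $|\mathcal L|$. The spectral version of `PR-VEC` takes time polynomial in $n$ and $d$, although it is slower than the iteration of Braun and Sugiyama. The exhaustive version takes exponential time.

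## 3 Analysis method and main results

We define the exponent and decompose the error, state the two theorems, and then give the main estimates. The remaining proofs are in the supplementary material.

### 3.1 Error decomposition

**The exponent.** Define the scatter matrix and the *shrunken seminorm* by
$$S=\sum_\tau m_\tau\mu_\tau\mu_\tau^\top,\qquad\|v\|_*^2=v^\top S(S+dI)^{-1}v.$$
With $\varphi_t(x,y,\delta)=(1-t)x+ty-x^{1-t}y^te^{-t(1-t)\delta^2/2}$, let
$$D_{ab}=\max_{t\in[0,1]}\sum_{l=1}^Kn_l\,\varphi_t\big(\Pi_{al},\Pi_{bl},\|\mu_{al}-\mu_{bl}\|_*\big),\qquad D=\min_{a\ne b}D_{ab}.\tag{3.1}$$
We also use the separation
$$g_{ab}=\max_l\Big\{\frac{|\Pi_{al}-\Pi_{bl}|}p+1\wedge\|\mu_{al}-\mu_{bl}\|_*\Big\}\le2.$$
A superscript $V$ on $D$ or $g$ means that $\|v\|_*$ is replaced by $\|P_Vv\|$. A superscript $\mathcal L$ means that it is replaced by $\max_{w\in\mathcal L}|\langle w,v\rangle|$. The choice $V=\{0\}$ gives the exponent $D^{\rm gr}$ of the graph alone, and $V=\mathbb R^d$ gives the oracle exponent $D^{\rm or}$.

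The following facts hold for $x,y\asymp p$ and for each of these seminorms.

**Fact 1.** $D_{ab}\asymp\rho g_{ab}^2$. In particular, $D=O(\rho)=o(n)$.

Indeed, $\varphi_t$ is the sum of the nonnegative terms $(1-t)x+ty-x^{1-t}y^t$ and $x^{1-t}y^t(1-e^{-t(1-t)\delta^2/2})$. They are $O((x-y)^2/p)$ and $O(p(1\wedge\delta)^2)$ respectively, and both orders are attained at $t=1/2$.

**Fact 2.** Restricting $t$ to $[\eta,1-\eta]$ retains at least a fraction $1-2\eta$ of the maximum in (3.1).

The subtracted term in $\varphi_t$ is log-convex in $t$, so $\varphi_t$ is concave in $t$. It is also nonnegative, so it suffices to replace $t$ by $(1-2\eta)t+\eta$.

**Fact 3.** $\varphi_t$ is nondecreasing in $\delta$, and $\varphi_t(x,y,\theta\delta)\ge\theta^2\varphi_t(x,y,\delta)$ for $\theta\in[0,1]$. Moving each of $x/p$, $y/p$ and $\delta$ by at most $\beta=o(1)$ changes $\varphi_t$ by at most $Cp\beta(|x-y|/p+1\wedge\delta+\beta)$.

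The first statement follows from the concavity of $u\mapsto1-e^{-u}$, and the second by differentiating $\varphi_t$.

Let $F$ be the $d\times N$ matrix with columns $\sqrt{m_\tau}\mu_\tau$, so that $S=FF^\top$. Every contrast satisfies
$$v=Fh\ \text{ with }\ \|h\|\le\frac C{\sqrt m},\qquad0\le\|v\|^2-\|v\|_*^2=d\,h^\top F^\top(S+dI)^{-1}Fh\le d\|h\|^2.\tag{3.2}$$
It follows that $D^{\rm or}-Cd/n\le D\le D^{\rm or}$.

**The decomposition.** Fix a round of the algorithm. Let $\nu_{al}$ be the coordinates of $P_V\mu_{al}$, and define the measures $f_{al}=\Pi_{al}\,\mathcal N(\nu_{al},I)$ and $\hat f_{al}=\hat\Pi_{al}\,\mathcal N(\hat\nu_{al},I)$.

A node $i\in\mathcal I_s\cap\mathcal C_a$ can be mislabeled only if $T_i(a,b)\ge0$ for some $b\ne a$. The first three stages of the round use no pair that touches $\mathcal I_s$. Conditionally on these stages, Chernoff's bound and $\log(1+x)\le x$ give, for $t\in[0,1]$,
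$$\log\mathbb P(T_i(a,b)\ge0)\le\sum_{j\in\mathcal J}O_{y_j}(t)+\sum_{j\in\mathcal J}\int(e^{t\psi_{y_j}}-1)\,\mathrm d(f_{az_j}-\hat f_{ay_j}),\tag{3.3}$$
where
$$O_l(t)=t(\hat\Pi_{al}-\hat\Pi_{bl})+\int(e^{t\psi_l}-1)\,\mathrm d\hat f_{al}.$$
The first sum is the *oracle error*: it is all that would remain if the fitted model were correct. The second sum is the *noise*.

### 3.2 Convergence guarantee

The next condition is needed only for polynomial running time.

**Condition C1.** One of the following holds.

(a) $D^{\rm gr}\to\infty$.

(b) For a constant $\kappa\in(0,1]$ and a sequence $\eta_n\to0$, each eigenvalue of $S$ is either at least $(1+\kappa)\sqrt{md}$ or at most $\eta_nnD$.

If $d=o(D^2/p)$, then $\sqrt{md}=o(nD)$, so (b) holds whatever the centroids are.

**Theorem 1.** *Assume A1–A3 and $D\to\infty$. For every $\varepsilon>0$ there is a $B_0$, depending only on $\varepsilon$ and the constants in the assumptions, with the following property. For fixed $B\ge B_0$ and all large $n$, `PR-VEC` with the exhaustive list satisfies*
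$$\mathbb E\,r(\hat z,z)\le e^{-(1-\varepsilon)D}.$$
*Under Condition C1, the same bound holds for the polynomial-time version with the spectral list, where $B_0$ may also depend on $\kappa$.*

**Remark 1.** In the setting of Theorem 1 of Braun and Sugiyama, $\Pi$ has diagonal entries $p$ and off-diagonal entries $q\asymp p$. Their SNR $\Delta^2_{min}=\min_{a\ne b}\Delta^2(a,b)$ is built from quantities that satisfy
$$\Delta^2(a,b)+\Delta^2(b,a)=(n_a+n_b)(p-q)\log\frac pq+\sum_ln_l(\Pi_{al}+\Pi_{bl})\|\mu_{al}-\mu_{bl}\|^2\asymp D^{\rm or}_{ab}.$$
Hence $D\gtrsim\Delta^2_{min}\asymp\log n$, and C1(b) holds because $d=O(1)$. By Markov's inequality, the spectral version achieves $r(\hat z,z)\le e^{-(1-2\varepsilon)D}$ with probability $1-n^{-\Omega(1)}$. Thus, with a different algorithm, Theorem 1 removes their initialization hypothesis and replaces their unspecified constant by the optimal one.

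**Remark 2.** Since $\mathbb P(r>0)\le n\,\mathbb Er$, exact recovery follows when $\liminf D/\log n>1$.

*Sketch of the proof.* Either list leads to a labeling $y^0$ with $o(n)$ errors (Lemmas 2–4). The space $V_{y^0}$ then preserves the shrunken length of every contrast (Lemma 2). Calibration makes the noise in (3.3) negligible (Lemma 3), and the oracle error gives the exponent (Lemma 1). Appendix A contains the full proof.

### 3.3 Minimax lower-bound

Fix $(z,\Pi,\mu)$ and let $k_n=\lfloor n/(8\alpha K(1+D))\rfloor$. Consider the parameter space
$$\mathcal P=\big\{(z',\Pi,(O\mu_\tau)_\tau):\ z'\text{ differs from }z\text{ on at most }k_n\text{ nodes},\ O\in\mathbb R^{d\times d}\text{ orthogonal}\big\}.$$

**Theorem 2.** *Assume A1–A3. If $D\to\infty$, then*
$$\inf_{\hat z}\sup_{\mathcal P}\mathbb E\,r(\hat z,z')=e^{-(1+o(1))D}.$$
*If $D=O(1)$, this minimax risk is bounded away from zero.*

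**Remark 3.** The lower bound holds at every configuration of centroids. It applies even to estimators that know $\Pi$ and all the inner products $\langle\mu_\tau,\mu_{\tau'}\rangle$.

*Sketch of the proof.* Draw $O$ uniformly and reveal all labels but one. Reveal also the projections of the centroids onto the span of the empirical centroids. Inside this span, contrasts have essentially at most their shrunken length. Outside it, the covariates carry almost no information about the last label. Appendix B contains the full proof.

### 3.4 Oracle error

**Lemma 1.** *If $\hat\Pi_{al},\hat\Pi_{bl}\in(0,2p]$ and $t\in[B^{-1/2},1]$, then*
$$O_l(t)\le-\varphi_t(\hat\Pi_{al},\hat\Pi_{bl},\hat\delta_l)+Cp(1\wedge\hat\delta_l)^2e^{-\sqrt B}.$$

*Proof.* Write $\delta=\hat\delta_l$ and $u=B(1\wedge\delta)$. Under $\mathcal N(\hat\nu_{al},I)$, the quantity clipped in $\psi_l$ is $\ell\sim\mathcal N(-\delta^2/2,\delta^2)$, and $\mathbb Ee^{t\ell}=e^{-t(1-t)\delta^2/2}$. Without clipping, $O_l(t)$ would equal $-\varphi_t$. It therefore suffices to show that
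$$\mathbb E\big(e^{t[\ell]_u}-e^{t\ell}\big)\le C(1\wedge\delta)^2e^{-\sqrt B}.$$
If $\delta\ge1$, the left side is at most $e^{-tB}\le e^{-\sqrt B}$. If $\delta=0$, it vanishes.

Let $0<\delta<1$. The density of $\ell$ at $-x$ is $e^x$ times its density at $x$. Pairing the two tails, the left side equals
$$\mathbb E\Big[\mathbf 1_{\ell>u}\,(e^{t\ell}-e^{tu})(e^{(1-t)\ell-tu}-1)\Big]\le\mathbb E\big[\mathbf 1_{\ell>u}(e^\ell-1)^2\big]\le C\delta^2e^{-B^2/4}.$$
The last step uses Cauchy–Schwarz, $\mathbb E(e^\ell-1)^4\le C\delta^4$ and $\mathbb P(\ell>u)\le e^{-B^2/2}$. ∎

### 3.5 Control of the noise

In this subsection $D\to\infty$ and $B$ is a large constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-D})$. Since $D=o(n)$, a failure probability $e^{-\Omega(n)}$ is small enough.

By Hoeffding's inequality, w.o.p. each $|\mathcal I_s\cap\mathcal C_a|$ lies in $(1\pm1/B)n_a/B$. We condition on such blocks. Then
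$$|\mathcal I_s\cap\mathcal C_a|\ge n/B^2,\qquad|\mathcal J\cap\mathcal C_a|\ge(1-4/B)n_a.$$

We repeatedly use the following bound (Davidson and Szarek, 2001). For a $k\times k'$ standard Gaussian matrix with $k\ge k'$,
$$\text{all singular values lie in }\sqrt k\pm(\sqrt{k'}+x)\text{ with probability at least }1-2e^{-x^2/2}.\tag{3.4}$$

The next lemma explains where the shrunken seminorm comes from. It is uniform in $y$, so it applies to labelings computed from the same edges.

**Lemma 2.** *W.o.p., for every labeling $y$ of $\mathcal J$ with at most $n/B$ errors up to permutation, and for every contrast $v$,*
$$\|P_{V_y}v\|\ge(1-C/B)\|v\|_*-C/\sqrt\rho.$$

*Proof.* Relabeling does not change $V_y$, so we may take the permutation to be the identity. Let $\Gamma_{\sigma\tau}$ count the edges inside $\mathcal J$ that have true type $\sigma$ and type $\tau$ under $y$. Let $\bar\Gamma=\operatorname{diag}(m_\tau)$. At most $5n^2/B$ pairs touch a mislabeled node or a node outside $\mathcal J$. Bernstein's inequality and a union bound over $K^n$ labelings give, w.o.p. and for all $y$ considered,
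$$\|\Gamma-\bar\Gamma\|\le Cm/B+Cn\sqrt\rho\le C'm/B.\tag{3.5}$$

Condition on the graph. The sums that span $V_y$ are the columns of $F\bar\Gamma^{-1/2}\Gamma+\Xi$, where $\Xi$ has independent columns with laws $\mathcal N(0,\sum_\sigma\Gamma_{\sigma\tau}I)$. Multiply on the right by $\Gamma^{-1}\bar\Gamma^{1/2}$. This shows that $V_y$ is the range of $F+Z$, where $Z$ is a standard Gaussian $d\times N$ matrix times a matrix of norm at most $1+C/B$.

Let $W$ be the range of $F$, which has dimension at most $N$. By (3.4) and another union bound, w.o.p. and for all $y$ considered,
$$\|Z\|\le(1+C/B)\sqrt d+C\sqrt n,\qquad\|P_WZ\|\le C\sqrt n.$$

Write $v=Fh$ as in (3.2), and put $\delta=\|v\|_*$ and $x=F^\top(S+dI)^{-1}v$. Then
$$\langle v,Fx\rangle=\|Fx\|^2+d\|x\|^2=\delta^2,\qquad\|x\|\le\|h\|.$$
By (3.2), $\|v\|\|x\|\le(\delta+\sqrt d\|h\|)\|x\|\le2\delta\|h\|$. Moreover $\sqrt n\|h\|\le C/\sqrt\rho$. The vector $w=(F+Z)x\in V_y$ therefore satisfies
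$$\langle v,w\rangle\ge\delta^2-\frac{C\delta}{\sqrt\rho},\qquad\|w\|\le\big(\|Fx\|^2+\|P_W^\perp Zx\|^2\big)^{1/2}+\|P_WZx\|\le\Big(1+\frac CB\Big)\delta+\frac C{\sqrt\rho}.$$
The claim is trivial when $\delta\le C/\sqrt\rho$. Otherwise it follows from $\|P_{V_y}v\|\ge\langle v,w\rangle/\|w\|$. ∎

Different pairs of communities may be separated on very different scales, so a bound on the total number of errors would not control (3.3). The subroutine gives more: it confuses two communities less often when they are further apart.

**Lemma 3.** *Let $\mathcal R,\mathcal R'$ be disjoint sets, each containing at least $n/B^2$ nodes of every community. Let $\mathcal L$ be a deterministic nonempty list with $|\mathcal L|\le NK^n$ and $\sqrt\rho\min_{a\ne b}g^{\mathcal L}_{ab}\to\infty$. W.o.p., the output $y$ of $\mathtt{Cluster}(\mathcal R,\mathcal R',\mathcal L)$ satisfies, after a permutation of the labels,*
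$$\sum_{i\in\mathcal R}g^{\mathcal L}_{z_iy_i}\le C_B\,n/\sqrt\rho.$$
*In particular, $y$ has $o(n)$ errors.*

**Lemma 4.** *Under C1(b), w.o.p. the spectral list satisfies $g^{\mathcal L}_{ab}\ge c\,g_{ab}$ for all $a\ne b$.*

Lemma 3 is proved in Appendix A.1 and Lemma 4 in Appendix C.

## 4 A two-community scenario

Take two communities of equal size, with edge probability $p$ within and $q\asymp p$ between them. Let $\mu_{11}=\mu_{22}=u$, $\mu_{12}=-u$ and $s=\|u\|^2$. Then $S=m\,uu^\top$. By symmetry $t=1/2$ is optimal in (3.1), and
$$D=\frac n2\left[p+q-2\sqrt{pq}\,\exp\Big(-\frac{s^2}{2(s+d/m)}\Big)\right].$$
The oracle exponent has $s$ in place of $s^2/(s+d/m)$. If $n(\sqrt p-\sqrt q)^2\to\infty$, then C1(a) holds, and $D$ is attained in polynomial time for all $s$ and $d$.

Now let $p=q$, so that the graph is uninformative. Then $D\to\infty$ exactly when $ms\gg n+\sqrt{nd}$. Condition C1(b) asks in addition that $ms\ge(1+\kappa)\sqrt{md}$. The following result indicates that this extra requirement is intrinsic.

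Let $\mathbb P_1$ be this model with independent uniform labels and with $u$ uniform on the sphere of radius $\sqrt s$. Let $\mathbb P_0$ be the model with $u=0$.

**Proposition 1.** *Assume A3, $p=q$, $ms\le(1-\kappa)\sqrt{md}$ for a constant $\kappa>0$, and $k=o(1/p)$. Let $f$ be any polynomial of degree at most $k$ in the observed covariates, whose coefficients are arbitrary functions of $A$. Then, for large $n$,*
$$|\mathbb E_1f|\le C(\mathbb E_0f^2)^{1/2}.$$

When $D\to\infty$, any weakly consistent estimator yields a consistent test between $\mathbb P_0$ and $\mathbb P_1$. Appendix D proves this and the proposition. Together they are evidence of a statistical–computational gap, but they do not prove hardness for all polynomial-time algorithms.

## 5 Conclusion and perspectives

The cost of not knowing the centroids in the VEC-SBM is described by the single matrix $S(S+dI)^{-1}$. Inserting it into the Chernoff–Hellinger divergence gives the minimax exponent in every dimension, and this exponent is attained without an initial partition.

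Condition C1 is sufficient for polynomial time, but we do not claim that it is necessary for every configuration of centroids. Unknown covariance matrices and a growing number of communities are not covered by our analysis.

## References

- Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.*
- Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS.*
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Bloemendal, A. and Virág, B. (2016). Limits of spiked random matrices II. *Ann. Probab.*
- Braun, G. and Sugiyama, M. (2024). VEC-SBM: Optimal community detection with vectorial edges covariates. *AISTATS.* arXiv:2402.18805.
- Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces.*
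- Dreveton, M., Fernandes, F. and Figueiredo, D. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS.*
- Feldman, M. (2023). Spiked singular values and vectors under extreme aspect ratios. *J. Multivariate Anal.*
- Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *JMLR.*
- Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2018). Community detection in degree-corrected block models. *Ann. Statist.*
- Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields.*
- Huber, P. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
- Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R. and Wu, A. (2004). A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*
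- Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *Proc. ISAAC Congress 2019.*
- Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*
- Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*
- *Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components* (2026). arXiv:2612.33677.
- Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.*
- Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS.*
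- Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.*
- Zhou, Z. and Li, P. (2020). Rate optimal Chernoff bound and application to community detection in the stochastic block models. *Electron. J. Stat.*

---

# Supplementary Material

Appendix A proves Lemma 3 and Theorem 1. Appendix B proves Theorem 2, Appendix C proves Lemma 4, and Appendix D proves Proposition 1.

## A Proof of Theorem 1

### A.1 Proof of Lemma 3

**Concentration.** We first show that w.o.p., simultaneously for all $w\in\mathcal L$, all $\theta$, and all $\mathcal T\subset\mathcal R$ and $\mathcal T'\subset\mathcal R'$,
$$\Big|\sum_{i\in\mathcal T,\,j\in\mathcal T'}(M^{w,\theta}_{ij}-\mathbb EM^{w,\theta}_{ij})\Big|\le Cn\sqrt\rho.\tag{A.1}$$
Each sum has independent bounded terms and variance at most $n\rho$. By Bernstein's inequality, the bound fails with probability at most $e^{-C'n}$, where $C'$ can be made as large as needed by increasing $C$.

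For each $w$, take the grid formed by $\pm\infty$ and the $j/n$-quantiles of the $N$ laws $\mathcal N(\langle w,\mu_\tau\rangle,1)$. A union bound covers all $w$, all grid points and all rectangles. The uncentered sums are monotone in $\theta$, and their means change by at most $n^2p/n=\rho$ between consecutive grid points. This proves (A.1).

It follows that $\|M^{w,\theta}-\mathbb EM^{w,\theta}\|_{\infty\to1}\le Cn\sqrt\rho$.

**Mass between communities.** Let $\mathcal R_a=\mathcal R\cap\mathcal C_a$, and let $Y^*$ be the matrix that averages over each $\mathcal R_a$. It is feasible in (2.1), and $(I-Y^*)\mathbb EM^{w,\theta}=0$. Every feasible $Y$ is doubly stochastic, so $\|(I-Y)E\|_{\infty\to1}\le2\|E\|_{\infty\to1}$ for any matrix $E$. Comparing the computed $Y$ with $Y^*$ and using Grothendieck's inequality gives
$$\|(I-Y)\mathbb EM^{w,\theta}\|_{\infty\to1}\le Cn\sqrt\rho\quad\text{for all }w,\theta.$$

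Apply this matrix to the indicator of $\mathcal R'\cap\mathcal C_l$. With $\Phi$ the standard normal distribution function, we get
$$\|(I-Y)u\|_1\le C_B\sqrt\rho,\qquad\text{where }u_i=U(z_i),\quad U(a)=\Pi_{al}\Phi(\theta-\langle w,\mu_{al}\rangle).$$

Fix $a\ne b$. The choice $\theta=\infty$ gives $|U(a)-U(b)|=|\Pi_{al}-\Pi_{bl}|$. The choice $\theta=\langle w,\mu_{al}\rangle$ gives
$$|U(a)-U(b)|\ge cp\big(1\wedge|\langle w,\mu_{al}-\mu_{bl}\rangle|\big)-|\Pi_{al}-\Pi_{bl}|/2.$$
Hence $|U(a)-U(b)|\ge cp\,g^{\mathcal L}_{ab}$ for some $(l,w,\theta)$.

Suppose that $U(a)>U(b)$, the other case being symmetric, and let $\mathcal T=\{i:u_i\ge U(a)\}$. Write $Y(\cdot,\cdot)$ for the sum of $Y$ over a rectangle. Since $Y$ is symmetric and stochastic,
$$\mathbf 1_{\mathcal T}^\top(I-Y)u=\sum_{i\in\mathcal T,\,j\notin\mathcal T}Y_{ij}(u_i-u_j)\ge Y(\mathcal R_a,\mathcal R_b)\,(U(a)-U(b)).$$
Therefore
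$$Y(\mathcal R_a,\mathcal R_b)\le\frac{C_B\,n}{\sqrt\rho\,g^{\mathcal L}_{ab}}=o(n).\tag{A.2}$$

**Rounding.** The eigenvalues of $Y$ lie in $[0,1]$, so $\|Y\|_F^2\le K$. Thus
$$\|Y-Y^*\|_F^2\le2K-2\langle Y,Y^*\rangle=2\sum_a\frac{Y(\mathcal R_a,\mathcal R\setminus\mathcal R_a)}{|\mathcal R_a|}=o(1).$$
The $K$-means fit $\bar Y$ then also satisfies $\|\bar Y-Y^*\|_F=o(1)$. So all but $o(n)$ rows of $\bar Y$ are within $1/(2\sqrt n)$ of the corresponding rows of $Y^*$. Distinct rows of $Y^*$ are at least $\sqrt{2/n}$ apart, and there are only $K$ groups. After a permutation, we therefore have $|\tilde{\mathcal R}_b\setminus\mathcal R_b|=o(n)$ for all $b$.

If $y_i=b$, then $Y(i,\tilde{\mathcal R}_b)\ge1/K$. Since $Y_{ij}\le B^2/n$, this implies $Y(i,\mathcal R_b)\ge1/(2K)$. Hence at most $2K\,Y(\mathcal R_a,\mathcal R_b)$ nodes of $\mathcal R_a$ receive the label $b$. The lemma follows from (A.2). ∎

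### A.2 Analysis of one round

Each list passed to `Cluster` is independent of the pairs on which it is used. We can therefore apply Lemma 3 and (A.1) conditionally on the list. The statements about the first three stages below hold w.o.p.

**Initialization.** The exhaustive list contains a basis of $V_z$, so Lemma 2 and Fact 1 give $g^{\mathcal L}_{ab}\ge cg_{ab}$. Under C1(b), Lemma 4 gives the same for the spectral list. Under C1(a), we use $\rho(g^{\mathcal L}_{ab})^2\ge cD^{\rm gr}$, which holds for any list. In all cases Lemma 3 applies, and $y^0$ has $o(n)$ errors.

**Projection.** Apply Lemma 2 to $y^0$. By Facts 1 and 3, for all $a\ne b$ and large $n$,
$$g^V_{ab}\ge g_{ab}/2,\qquad D^V_{ab}\ge(1-C/B)^2D_{ab}-C\sqrt{D_{ab}}\ge(1-C'/B)D.\tag{A.3}$$

**Calibration.** We have $g^{\mathcal B}_{ab}\le g^V_{ab}\le\sqrt Ng^{\mathcal B}_{ab}$. By Lemma 3, after permuting $y$ and $y'$ separately, both have $o(n)$ errors and
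$$\sum_{j\in\mathcal J}g^V_{z_jy_j}+\sum_{i\in\mathcal I_{s+1}}g^V_{z_iy'_i}\le C_B\,n/\sqrt\rho.\tag{A.4}$$
Permuting $y$ leaves (2.2) unchanged, and permuting $y'$ only renames the output of the round.

Let $\|\cdot\|_1$ denote the total variation norm of a measure. The model is symmetric in its two indices, so
$$\|f_{a'l'}-f_{al}\|_1\le Cp\,(g^V_{a'a}+g^V_{l'l}).\tag{A.5}$$
By (A.1), (A.4) and (A.5), the average of $M^{w,\theta}$ over $\{y'=a\}\times\{y=l\}$ is within $C_Bp/\sqrt\rho$ of $\Pi_{al}\Phi(\theta-\langle w,\mu_{al}\rangle)$, for all $w\in\mathcal B$ and all $\theta$.

Taking $\theta=\infty$ controls $\hat\Pi_{al}$. Dividing by $\hat\Pi_{al}$ shows that the empirical distribution function of each coordinate is uniformly within $C_B/\sqrt\rho$ of the Gaussian one, which controls the median. Hence
$$|\hat\Pi_{al}-\Pi_{al}|/p+\|\hat\nu_{al}-\nu_{al}\|\le C_B/\sqrt\rho,\qquad\|\hat f_{al}-f_{al}\|_1\le C_Bp/\sqrt\rho.\tag{A.6}$$

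**Control of the noise term.** Fix $a\ne b$ and write $g=g^V_{ab}$, so that $\rho^{-1/2}\ll g\le2$. By (A.6) and the clipping, $\|\psi_l\|_\infty\le C_Bg$, and thus $\|e^{t\psi_l}-1\|_\infty\le C_Bg$. By (A.4)–(A.6), the second sum in (3.3) is at most
$$C_B\,g\sum_{j\in\mathcal J}p\big(g^V_{z_jy_j}+\rho^{-1/2}\big)\le C_B\,g\sqrt\rho=o(D^V_{ab}).$$

**Control of the oracle term.** Choose $t\in[B^{-1/2},1-B^{-1/2}]$ by applying Fact 2 to $D^V_{ab}$. Each class of $y$ has at least $(1-5/B)n_l$ nodes. By Lemma 1, (A.6) and Fact 3, the first sum in (3.3) is at most
$$-(1-5/B)(1-2/\sqrt B)D^V_{ab}+C\rho g^2e^{-\sqrt B}+C_B\,g\sqrt\rho.$$

Combine the two bounds with Fact 1 and (A.3). Conditionally on the first three stages, each node of $\mathcal I_s$ is mislabeled with probability at most $Ke^{-(1-C/\sqrt B)D}$.

### A.3 Conclusion

Given the first three stages of a round, the decisions in $\mathcal I_s$ are independent. By Hoeffding's inequality, w.o.p. each round makes at most $n/(10B^2)$ errors. The same holds for each $y'$. Every community has at least $n/B^2$ nodes in each block, so Step 3 aligns all rounds with one common permutation. Summing over the $B$ rounds,
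$$\mathbb E\,r(\hat z,z)\le Ke^{-(1-C/\sqrt B)D}+C_Be^{-D}.$$
It remains to choose $B_0$ large enough that $C/\sqrt{B_0}\le\varepsilon/2$. ∎

## B Proof of Theorem 2

We treat $D\to\infty$ first. The function $x\mapsto x/(x+d)$ is operator monotone and concave. Multiplying each $m_\tau$ by $1+o(1)$ therefore multiplies $\|\cdot\|_*$ by $1+o(1)$. Rotating the centroids does not affect (3.1). By Fact 3, the exponent is $(1+o(1))D$ uniformly on $\mathcal P$. Theorem 1, applied along a worst-case sequence, gives the upper bound.

For the lower bound we need the following lemma.

**Lemma 5.** *Let $\Theta\in\mathbb R^{k\times K}$ with $k>K$. Let $O$ be a uniform orthogonal matrix and $E$ an independent standard Gaussian matrix. The law $Q_\Omega$ of $O\Theta+E$ depends only on $\Omega=\Theta^\top\Theta$, and*
$$\mathrm{TV}(Q_\Omega,Q_{\Omega'})\le\frac{K\|\Omega-\Omega'\|}{\sqrt{k-K}}.$$

*Proof.* Two matrices with the same Gram matrix differ by an orthogonal map, which gives the first claim. The laws are rotation invariant. It therefore suffices to compare $U(\Omega)=\mathbb Ef(\Theta+E)$ for rotation-invariant functions $f$ with values in $[0,1]$.

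Take $\Theta$ supported on its first $K$ rows, and let $h\in\mathbb R^K$ be a unit vector. For each $j>K$, both matrices $\Theta\pm\sqrt s\,e_jh^\top$ have Gram matrix $\Omega+shh^\top$. Averaging their likelihood ratios gives
$$U(\Omega+shh^\top)=\mathbb E\Big[f(\Theta+E)\,\frac1{k-K}\sum_{j>K}e^{-s/2}\cosh\big(\sqrt s\,\langle E_{j:},h\rangle\big)\Big].$$
The summands are independent, with mean 1 and variance $\cosh s-1$, which is at most $s^2$ for $s\le1$. Hence
$$|U(\Omega+shh^\top)-U(\Omega)|\le s/\sqrt{k-K}$$
for $s\le1$, and for all $s\ge0$ by subdivision.

Finally, $\Omega+(\Omega'-\Omega)_+=\Omega'+(\Omega'-\Omega)_-$. Adding the rank-one components of the positive and negative parts one at a time proves the bound. ∎

**Reduction to one node.** This step follows Gao et al. (2018). Choose $a\ne b$ with $D_{ab}=D$, and a set $\mathcal T\subset\mathcal C_a$ of size $k_n$. Draw the labels on $\mathcal T$ independently and uniformly from $\{a,b\}$, keep the other labels, and draw $O$ uniformly.

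Given an estimator $\hat z$, let $\tilde z$ be its relabeling closest to $z$. If $nr(\hat z,z')<k_n$, the relabeling closest to $z'$ is within $2k_n\le n/(4\alpha K)$ of $z$, so it equals $\tilde z$. In every case, therefore,
$$nr(\hat z,z')\ge\sum_{i\in\mathcal T}\mathbf 1\{\tilde z_i\ne z'_i\}.$$
Since $k_n/n\ge c/(1+D)$, it suffices to show that the Bayes error for each $i\in\mathcal T$ is at least $e^{-(1+o(1))D}$.

**The revealed information.** Reveal the other labels and all the data on pairs that do not contain $i$. With probability tending to one, these pairs include $\hat m_\tau=(1+o(1))m_\tau$ edges of each type. We condition on such a graph. From now on $\mu_\tau$ denotes the rotated centroid, and $F$ and $\|\cdot\|_*$ are defined with the rotated centroids and the counts $\hat m_\tau$.

If $d\le n$, put $V=\mathbb R^d$. If $d>n$, let $V$ be the range of the sufficient statistic $\hat F=F+Z$, whose columns are the covariate sums of each type divided by $\sqrt{\hat m_\tau}$. Here $Z$ is standard Gaussian. In both cases, reveal $P_VF$ as well.

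We claim that with probability at least $1/2$, for all contrasts $v$ and all types $\tau$,
$$\|P_Vv\|\le(1+o(1))\|v\|_*+\frac C{\sqrt\rho},\qquad|\langle\mu_\tau,P_V^\perp v\rangle|\le C\sqrt{\frac dm}\,(1+\|P_Vv\|).\tag{B.1}$$
For $d\le n$ this follows from (3.2).

For $d>n$, let $W$ be the range of $F$. By (3.4), with probability at least $1/2$ we have $\|P_WZ\|\le C$, and the singular values of $P_W^\perp Z$ lie in $\sqrt d\pm C$. Put $|x|^2=\|Fx\|^2+d\|x\|^2$ for $x\in\mathbb R^N$. Then
$$\|\hat Fx\|\ge(1-C/\sqrt d)\,|x|,\qquad\langle v,\hat Fx\rangle\le\big(\|v\|_*+C\|v\|/\sqrt d\big)|x|.$$
The second bound uses Cauchy–Schwarz and $\|v\|_*^2=v^\top F(F^\top F+dI)^{-1}F^\top v$. Maximizing the ratio over $x$ and using (3.2) gives the first part of (B.1).

Next, $P_V^\perp F=-P_V^\perp Z$. This gives $\|P_V^\perp v\|\le C\sqrt{d/m}$ and
$$\|F^\top P_V^\perp v\|=\|Z^\top P_Vv-Z^\top v\|\le C\sqrt d\,\|P_Vv\|+C\|v\|\le C'\sqrt d\,(1+\|P_Vv\|).$$
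This is the second part of (B.1). The event (B.1) is determined by the revealed information, and we assume that it holds.

**The components orthogonal to $V$.** Put $\delta_l=\|P_V(\mu_{al}-\mu_{bl})\|$ and $H=p^{-1/4}\wedge(1+D)^{1/8}$. Call community $l$ *far* if $\delta_l>H$. Let $\mathcal E$ be the event that $i$ has no neighbor in a far community and has degree at most $C_1\rho$, for a large constant $C_1$.

Suppose that $d>n$. Before $P_VF$ is revealed, the posterior of $F$ has density proportional to $e^{\langle\hat F,F\rangle}$ with respect to its prior. Both this density and $P_VF$ are invariant under the orthogonal maps that fix $V$ pointwise. Moreover, $P_VF$ determines the Gram matrix of $P_V^\perp F$. Given the revealed information, $P_V^\perp F$ is therefore a uniformly rotated copy of a known matrix in $V^\perp$.

Fix a neighborhood of $i$ that belongs to $\mathcal E$, with $k_l$ neighbors in community $l$. Under either label, the components of its covariates in $V$ and in $V^\perp$ are independent. For the latter, the normalized sums over each community are sufficient. They have the form in Lemma 5, with $k=d-N$ and
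$$\Omega^{(a)}_{ll'}=\sqrt{k_lk_{l'}}\,\langle P_V^\perp\mu_{al},P_V^\perp\mu_{al'}\rangle$$
under label $a$, and likewise under label $b$. A column with $k_l=0$ can be filled with independent noise.

By (B.1), $\|\Omega^{(a)}-\Omega^{(b)}\|\le C\rho H\sqrt{d/m}$. The two laws of the components in $V^\perp$ are thus at total variation distance at most $C\rho H/\sqrt m\le Cp^{1/4}\le1/2$.

Let $q_a,q_b$ be the densities, under the two labels, of the edges of $i$ and their covariates projected onto $V$. Restrict both, without renormalizing, to the event that $i$ has no far neighbor. Using $\min(xx',yy')\ge\min(x,y)\min(x',y')$, we conclude that the Bayes error is at least
$$\frac14\int_{\mathcal E}\min(q_a,q_b).\tag{B.2}$$
This also holds for $d\le n$, where $V^\perp=\{0\}$.

**The components in $V$.** Let $\Psi(t)=-\log\int q_a^{1-t}q_b^t$. A node of community $l$ contributes the factor
$$1-\tilde\varphi_{t,l}+O\big((\Pi_{al}-\Pi_{bl})^2\big)$$
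to the integral. Here $\tilde\varphi_{t,l}=(1-t)\Pi_{al}+t\Pi_{bl}$ if $l$ is far, and $\tilde\varphi_{t,l}=\varphi_t(\Pi_{al},\Pi_{bl},\delta_l)$ otherwise. Hence
$$\Psi(t)\le(1+o(1))\sum_ln_l\tilde\varphi_{t,l}+O(pD).$$

Fact 2 also applies to $\tilde\varphi$, so we may restrict to $t\in[1/H,1-1/H]$ at the cost of a factor $1+o(1)$. For such $t$ and far $l$, we have $\varphi_t(\Pi_{al},\Pi_{bl},\delta_l)\ge(1-e^{-H/4})\tilde\varphi_{t,l}$. With (B.1) and Fact 3, this gives
$$\max_t\Psi(t)\le(1+o(1))D^V_{ab}+O(pD)\le(1+o(1))D.$$

Let $t$ maximize $\Psi$ on $[0,1]$. Let $Q$ be the law with density $q=q_a^{1-t}q_b^te^{\Psi(t)}$, and let $\ell=\log(q_b/q_a)$. Since $\Psi'(t)=-\mathbb E_Q\ell$, optimality gives $t\,\mathbb E_Q\ell\le0\le(1-t)\mathbb E_Q\ell$. It follows that
$$\min(q_a,q_b)=qe^{-\Psi(t)}\min(e^{-t\ell},e^{(1-t)\ell})\ge qe^{-\Psi(t)-|\ell-\mathbb E_Q\ell|}.$$

Under $Q$ the pairs are independent, edges have probability at most $2p$, and there is no far neighbor. Given an edge to community $l$, its contribution to $\ell$ is $\log(\Pi_{bl}/\Pi_{al})+\mathcal N((t-\frac12)\delta_l^2,\delta_l^2)$. Since $\delta_l\le H$,
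$$\operatorname{Var}_Q\ell\le C\rho(g^V_{ab})^2H^4\le C(1+D)^{3/2}.$$
By the inequalities of Markov and Chebyshev, with $Q$-probability at least $1/2$ both $\mathcal E$ and $|\ell-\mathbb E_Q\ell|\le C(1+D)^{3/4}$ hold. So (B.2) is at least
$$\tfrac18\exp\big(-\Psi(t)-C(1+D)^{3/4}\big)\ge e^{-(1+o(1))D}.\tag{B.3}$$

**Case $D=O(1)$.** The community sizes and edge counts now change by bounded factors, which multiplies $\|\cdot\|_*$ by a bounded factor. Then (B.1) gives $g^V_{ab}=O(\rho^{-1/2})$. No community is far, and $\max_t\Psi(t)=O(1)$ by Fact 1. Both the left side of (B.3) and $k_n/n$ are bounded away from zero. ∎

## C Proof of Lemma 4

The threshold $\sqrt{md}$ is that of Baik, Ben Arous and Péché (2005); see Feldman (2023) for extreme aspect ratios. We need exponential tails and spikes of arbitrary sizes, so we give a direct proof. It uses the band reduction of Gaussian matrices, as in Bloemendal and Virág (2016).

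**Setup.** The constants obtained below do not depend on the sequence of models. We may therefore pass to a subsequence along which each of the top $N$ eigenvalues of $S$, divided by $nD$, converges in $[0,\infty]$. Let $r$ be the number of nonzero limits.

Condition on a graph that satisfies (3.5) for $y=z$. Stack the covariates inside $\mathcal J$ as the columns of $X=\Theta+E$, where $E$ is standard Gaussian. Then $(1-C/B)S\preceq\Theta\Theta^\top\preceq(1+C/B)S$.

In this appendix we redefine $m$ as the number of columns of $X$, and $S$ as $\Theta\Theta^\top$. This changes $\|\cdot\|_*$ by a bounded factor. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, padded with zeros. Let $W$ be its top $r$-dimensional eigenspace, and let $\hat V$ be that of $XX^\top$.

We have $\lambda_{r+1}=o(nD)$. By (3.2), every contrast satisfies
$$\|v-P_Wv\|\le C\sqrt{\lambda_{r+1}/m}=o(\sqrt{D/\rho})=o\big(\min_{a\ne b}g_{ab}\big).$$
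The spectral list contains a basis of $\hat V$, so it suffices to prove that
$$\|P_{\hat V}v\|\ge c\|v\|_*\quad\text{for all }v\in W.\tag{C.1}$$

We may assume $r\ge1$. For large $B$, Condition C1(b) gives $\lambda_r\ge(1+\kappa/2)\sqrt{md}$. We also have $nD=O(\lambda_r)$. Put $\zeta=C\sqrt D$ and $x_0=(\sqrt m+\sqrt d)^2$. W.o.p., every deviation term from (3.4) used below is at most $\zeta$. Since $\sqrt{mD}=o(nD)$ and $\sqrt{dD}=o(\sqrt{md})$,
$$\lambda_{r+1}+\zeta(\sqrt m+\sqrt d+\zeta)=o(\lambda_r).\tag{C.2}$$

**Step 1: the top singular values.** We show that
$$\sigma_k(X)^2\ge x_0+c_0\lambda_k\quad\text{for }k\le r,\tag{C.3}$$
where $c_0>0$ depends only on $\kappa$.

Work in an eigenbasis of $S$. Let $X_1$ consist of the first $r$ rows of $X$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. In $X_1X_1^\top$, the noise term is within $C\zeta(\sqrt m+\zeta)$ of $mI$. The cross term is $\Lambda^{1/2}Z+Z^\top\Lambda^{1/2}$, where $Z$ is an $r\times r$ standard Gaussian matrix, so $\|Z\|\le\zeta$. By (C.2),
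$$X_1X_1^\top\succeq mI+(1-o(1))\Lambda.$$
If $d$ is bounded by a constant, then $x_0=m+o(\lambda_r)$ and (C.3) follows.

Otherwise, discard rows $r+1,\dots,N$, so that the rows below $X_1$ are pure noise. Rotate the columns to turn $X_1$ into $((X_1X_1^\top)^{1/2},0)$. Rotate the noise rows so that their first $r$ columns become a positive semidefinite $r\times r$ block above zeros. Rotate the remaining columns to do the same to the rest of that block row, and continue alternately. Each rotation is independent of the entries not yet processed, which therefore remain standard Gaussian.

After a fixed number $L$ of rounds, the top left $(L+1)r\times Lr$ submatrix is block bidiagonal, with first block $(X_1X_1^\top)^{1/2}$. By (3.4), its other diagonal blocks are within $C\zeta$ of $\sqrt m\,I$, and its subdiagonal blocks are within $C\zeta$ of $\sqrt d\,I$.

Let $J$ be the matrix with these scalar blocks substituted. Let $\mathsf A_L$ be the adjacency matrix of a path on $L$ vertices. In an eigenbasis of $X_1X_1^\top$, the matrix $J^\top J$ is the direct sum over $k\le r$ of
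$$(m+d)I+\sqrt{md}\,(\mathsf A_L+\gamma_ke_1e_1^\top),\qquad\gamma_k\ge(1-o(1))\frac{\lambda_k}{\sqrt{md}}\ge\gamma:=1+\frac\kappa4.$$
As $L\to\infty$, the Rayleigh quotient of $(\gamma^{-j})_{j\le L}$ for $\mathsf A_L+\gamma e_1e_1^\top$ tends to $\gamma+1/\gamma>2$. Fix $L=L(\kappa)$ so that it exceeds 2. Using also the test vector $e_1$, the top eigenvalue of $\mathsf A_L+\gamma_ke_1e_1^\top$ is at least $\max(2+c,\gamma_k)\ge2+c'\gamma_k$.

Thus $\sigma_k(J)^2\ge x_0+c\lambda_k$. Since $\sigma_k(X)\ge\sigma_k(J)-C\zeta$, (C.2) gives (C.3).

**Step 2: the case $d\le C_0m$, for any fixed $C_0\ge1$.** Let $P$ be the projector onto the row space of $\Theta$. For every $\beta>0$,
$$XX^\top\preceq(1+1/\beta)S+\big(\beta\|EP\|^2+\|E\|^2\big)I.$$
We have $\|E\|^2\le x_0+o(\lambda_r)$, $\|EP\|^2\le2d+o(\lambda_r)$ and $d\le\sqrt{C_0}\lambda_r$. With $\beta=c_0/(8\sqrt{C_0})$, this gives
$$XX^\top\preceq(1+1/\beta)P_WSP_W+(x_0+c_0\lambda_r/2)I.$$

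Let $R$ be the $r\times r$ matrix of inner products between the top eigenvectors of $S$ and those of $XX^\top$. Compressing the last inequality to $\hat V$ and using (C.3), we obtain
$$(c_0/2)\Lambda\preceq(1+1/\beta)R^\top\Lambda R.$$
Taking determinants cancels $\Lambda$, so $|\det R|\ge c$. Since $\|R\|\le1$, every singular value of $R$ is at least $c$. Hence $\|P_{\hat V}v\|\ge c\|v\|$ on $W$, which implies (C.1).

**Step 3: the case $d>C_0m$.** Apply the argument of Step 2 to $X^\top$, with 1 in place of $C_0$. Let $W'$ and $\hat V'$ be the top $r$-dimensional right singular spaces of $\Theta$ and $X$. We obtain a constant $c_1$, independent of $C_0$, such that each $x\in W'$ equals $P_{W'}\hat x$ for some $\hat x\in\hat V'$ with $\|\hat x\|\le\|x\|/c_1$.

For a nonzero $v\in W$, put $\delta=\|v\|_*$ and $x=\Theta^\top(S+dI)^{-1}v\in W'$. Since $\Theta^\top v\in W'$,
$$\langle v,\Theta\hat x\rangle=\langle v,\Theta x\rangle=\|\Theta x\|^2+d\|x\|^2=\delta^2.$$
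The vector $X\hat x$ lies in $\hat V$. Since $\lambda_{r+1}=o(m)$ and $\|E\|\le3\sqrt d$,
$$\|X\hat x\|\le\|\Theta x\|+\big(\sqrt{\lambda_{r+1}}+\|E\|\big)\|\hat x\|\le C\delta.$$
Finally, $\|P_WE\|\le2\sqrt m$ and $\|v\|^2\le\delta^2(1+d/\lambda_r)$. Therefore
$$|\langle v,E\hat x\rangle|\le\frac{2\delta^2}{c_1}\Big(\frac md+\sqrt{\frac md}\Big)^{1/2}\le\frac{\delta^2}2$$
once $C_0$ is large enough. Thus $\langle v,X\hat x\rangle/\|X\hat x\|\ge c\delta$, which proves (C.1). ∎

## D Proof of Proposition 1

We use the following formula (Kunisky, Wein and Bandeira, 2022). Suppose that a random signal $X$ is observed in standard Gaussian noise, and that the null hypothesis is pure noise. The supremum of $(\mathbb E_1f)^2/\mathbb E_0f^2$ over polynomials of degree at most $k$ equals $\sum_{j\le k}\mathbb E\langle X,X'\rangle^j/j!$, where $X'$ is an independent copy of $X$.

The graph has the same law under both hypotheses and is independent of the signal. We apply the formula conditionally on $A$, and then use Cauchy–Schwarz over $A$. Here $\langle X,X'\rangle=\langle u,u'\rangle U$, where $U=\sum_{i<i'}A_{ii'}\xi_i\xi_{i'}$ and the $\xi_i$ are independent uniform signs. The odd moments of $\langle u,u'\rangle$ vanish, and $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!\,(s^2/d)^j$. Hence
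$$\frac{(\mathbb E_1f)^2}{\mathbb E_0f^2}\le\sum_{j\le k/2}\frac1{j!}\Big(\frac{s^2}{2d}\Big)^j\,\mathbb EU^{2j}.$$

For $1\le j\le k/2$, put $\theta=\sqrt{2j/m}$. Then $np\,\theta=O(\sqrt{kp})=o(1)$. Integrating first over $A$, and using that $\sum_i\xi_i$ is sub-Gaussian, we get uniformly in $j$
$$\mathbb Ee^{\pm\theta U}\le e^{m(\cosh\theta-1)}\,\mathbb E\exp\Big(\pm\frac{p\sinh\theta}2\Big[\Big(\sum_i\xi_i\Big)^2-n\Big]\Big)\le2e^{(1+o(1))j}.$$
Now $U^{2j}\le(2j/(e\theta))^{2j}e^{\theta|U|}$ and $j!\ge(j/e)^j$. The $j$-th term of the sum is therefore at most $4(e^{o(1)}s^2m/d)^j$. Since $s^2m/d\le(1-\kappa)^2$, the sum is bounded. ∎

**From recovery to testing.** For $\xi\in\{\pm1\}^n$, let $\Xi(\xi)$ be $\|\sum_{i<j}A_{ij}\xi_i\xi_jG_{ij}\|^2$ divided by the number of edges. Given the graph and the signal, this is a noncentral chi-square variable with $d$ degrees of freedom. Chi-square tail bounds, Bernstein's inequality for the edge counts and a union bound over $\xi$ give the following, with probability tending to one.

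- Under $\mathbb P_0$, $\Xi(\xi)\le d+C(\sqrt{nd}+n)$ for all $\xi$.
- Under $\mathbb P_1$, $\Xi(\xi)\ge d+ms/2-C(\sqrt{nd}+n)$ for all $\xi$ with $o(n)$ errors.

When $D\to\infty$ we have $ms\gg\sqrt{nd}+n$. Evaluating $\Xi$ at a weakly consistent estimator and comparing it with $d+ms/4$ therefore gives a consistent test.
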